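# Minimax-Optimal Noise Adaptation in Linear Bandits with a Single Confidence Ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal regret of linear bandits with unknown, time-varying noise variances has so far been known only up to logarithmic factors. We determine it up to an absolute constant. For noise bounded by $R$ with unknown total variance $\Lambda$, Jun and Kim (2024) obtained regret $d\sqrt{R^2+\Lambda}\,\ln(n/d)\ln(n/\delta)$ with probability $1-\delta$, where $d$ is the dimension and $n$ is the horizon. First, we construct a confidence set consisting of one ellipsoid that expands in response to observed noise. Under the usual normalization, it yields regret
$$\sqrt{d(d+\iota)\Lambda\ln n}+dR\,\iota\ln n,\qquad \iota\approx\ln\frac{\min\{\ln n,\ 1+\Lambda/R^2\}}{\delta}.$$
The same algorithm has polylogarithmic regret when the best arm is separated by a gap. Second, we prove a matching lower bound for $R^2\ln(1/\delta)\le\Lambda\le R^2n/(d\ln n)$, provided that $\delta$ is below an absolute constant and $n$ exceeds a fixed polynomial in $d$ and $\ln(1/\delta)$. In particular, the iterated logarithm is necessary. For sub-Gaussian noise, we also identify the exact cost of over-specifying the noise level.

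## 1. Introduction

A linear bandit problem lasts for $n$ rounds. In round $t$, the learner sees an arm set $\mathcal X_t\subset\mathbb R^d$, selects $x_t\in\mathcal X_t$, and receives
$$y_t=\langle x_t,\theta^*\rangle+\eta_t .$$
The parameter $\theta^*$ is unknown. The noise satisfies $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$, where $(\mathcal F_t)$ is a filtration such that $\mathcal X_t$ and $x_t$ are $\mathcal F_{t-1}$-measurable and $y_t$ is $\mathcal F_t$-measurable. With $x_{t,*}\in\arg\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle$, the regret and the total variance are
$$\mathrm{Reg}_n:=\sum_{t=1}^n\langle x_{t,*}-x_t,\theta^*\rangle,\qquad \Lambda_n:=\sum_{t=1}^n\sigma_t^2,\quad\text{where }\sigma_t^2:=\mathbb E[\eta_t^2\mid\mathcal F_{t-1}].$$
Arm sets may depend on the past. Variances may depend on the past and on the chosen arm, and they are never revealed.

A learner usually knows only a loose bound on the noise, and would like its regret to depend on the actual noise. We study how far this is possible in the two setups of Jun and Kim (2024).

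In the first setup, $|\eta_t|\le R$. The best known algorithms, SAVE (Zhao et al., 2023) and LOFAV (Jun and Kim, 2024), maintain $\Theta(\ln n)$ regressions and have regret $\tilde O(d\sqrt{R^2+\Lambda_n})$. With logarithms displayed, the leading term reported for LOFAV is
$$d\sqrt{R^2+\Lambda_n}\,\ln(n/d)\ln(n/\delta).\tag{1}$$
We propose **LEVIE** (Linear Elimination with a Variance-Inflated Ellipsoid), which maintains one ellipsoid. When $\theta^*$ is known to lie in a ball of radius $R$, LEVIE replaces (1) by
$$d\sqrt{\Lambda_n\ln n}+\sqrt{d\,\iota\,\Lambda_n\ln n}+dR\,\iota\ln n,\qquad \iota\lesssim\ln(1/\delta)+\ln\ln n.\tag{2}$$
The coefficient of $d\sqrt{\Lambda_n}$ falls from $\ln(n/d)\ln(n/\delta)$ to $\sqrt{\ln n}$. The confidence level now multiplies $\sqrt{\Lambda_n}$ through $\sqrt{d\ln(1/\delta)}$ in place of $d\ln(1/\delta)$. Our full bound is also gap-dependent, and it can be polylogarithmic in $n$ even when $\Lambda_n$ grows linearly. These results are in Section 2.

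In the second setup, the noise is $\sigma_*^2$-sub-Gaussian and the learner knows only some $\sigma_0\ge\sigma_*$. The algorithm LOSAN (Jun and Kim, 2024) pays $\tilde O(\sigma_0\sqrt{dn\ln(1/\delta)})$ for this over-specification. Section 3 shows that LEVIE pays $O(\sigma_0d\,\iota\ln^{3/2}n)$ when $\delta\ge1/n$.

Section 4 proves that each of the three terms in (2) is necessary, even for a learner that is told a bound on $\Lambda_n$. It also proves that the factor $\ln^{3/2}n$ is necessary in the sub-Gaussian setup. Section 5 reviews earlier work and the origins of our techniques, and Section 6 lists open questions.

**Preliminaries.** Each $\mathcal X_t$ is a nonempty compact subset of the Euclidean unit ball, and the learner knows $S>0$ with $\|\theta^*\|\le S$. The quantity $B:=\max_{t\le n}\max_{x\in\mathcal X_t}|\langle x,\theta^*\rangle|$ is unknown. We write $\|x\|_V^2=x^\top Vx$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, while $\tilde O$ also hides logarithms. We take $\delta\in(0,1/2]$. Proofs are in the appendix.

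## 2. Optimal Adaptation to Bounded Noise

**Assumption 1.** There is a known $R>0$ such that $|\eta_t|\le R$ almost surely for all $t$.

Our bounds involve two logarithms, both at least $1$:
$$L:=\ln\big(n(e+S/R)\big),\qquad \iota(v):=\ln\Big(\frac2\delta\,\big(L\wedge(1+v/R^2)\big)\Big).$$

We first explain the construction. Keep a confidence ellipsoid of constant radius with center $\hat\theta$ and matrix $V$, so that the width in direction $x$ is proportional to $u=\|x\|_{V^{-1}}$. Fix a scale $r$ and give a new sample the weight $w=1/(ru)$. Then $\ln\det V$ grows by about $u/r$, so the log-determinant controls the sum of the widths. The noise adds about $\eta^2/r^2$ to the error $\|\theta^*-\hat\theta\|_V^2$ regardless of $u$. Samples of different widths can therefore share one regression.

To keep the radius constant, we have to cancel two effects of the noise.

- The first is a martingale fluctuation. It involves only the error along $x$, so we cancel it by stretching the ellipsoid in one direction. This reduces $\ln\det V$ by about $\iota\eta^2/r^2$.
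- The second is the drift $\eta^2/r^2$. We cancel it by occasionally doubling the ellipsoid in all directions. This costs about $d\eta^2/r^2$ per round on average, with no dependence on $\delta$.

The two costs add. Since $\ln\det V$ can rise by only $O(dL)$, the total width is about $r\,dL+(d+\iota)\Lambda_n/r$. It remains to tune $r$ online.

**Proposed confidence set.** Algorithm 1 receives the samples of a set of rounds $\mathcal T\subseteq\{1,\dots,n\}$. We require that $\{t\in\mathcal T\}\in\mathcal F_{t-1}$ and that $x_t\neq0$ for $t\in\mathcal T$. Let $\kappa(j):=\ln(j(j+1)/\delta)$.

> **Algorithm 1** (variance-inflated ellipsoid)
>
> **Input:** $S,R,n,\delta$. Initialize $\hat\theta=0$, $V=S^{-2}I$, $j=1$, $r=32R\kappa(1)$ and $G=W=0$.
>
> **Update with a sample $(x,y)$:**
>
> 1. With $\kappa=\kappa(j)$, compute
> $$u=\|x\|_{V^{-1}},\quad \ell=\frac ur\wedge\frac1{32},\quad w=\frac{\ell}{u^2},\quad \varepsilon=y-\langle x,\hat\theta\rangle,\quad b=4\kappa w^2(\varepsilon^2\wedge R^2).$$
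> 2. Compute
> $$V'=V+(w-b)xx^\top,\quad \hat\theta'=\hat\theta+w\varepsilon\,(V')^{-1}x,\quad g=\|\hat\theta'-\hat\theta\|_{V'}^2 .$$
> Set $V\leftarrow V'$, $\hat\theta\leftarrow\hat\theta'$, $G\leftarrow G+g$ and $W\leftarrow W+\ell$.
> 3. (*Inflation*) If $G\ge1$, set $V\leftarrow V/4$ and $W\leftarrow W+d$.
> 4. (*Restart*) If $W\ge7dL$, set $\hat\theta\leftarrow0$, $V\leftarrow S^{-2}I$, $W\leftarrow0$ and $r\leftarrow2r$.
> 5. If an inflation or a restart has just occurred, set $G\leftarrow0$, $j\leftarrow j+1$ and then $r\leftarrow r\vee32R\kappa(j)$.

The coefficient $w-b$ may be negative, but $V$ always stays positive definite. Let $(\hat\theta_t,V_t)$ be the state at the end of round $t$, and define
$$\mathcal C_t:=\{\theta\in\mathbb R^d:\|\theta-\hat\theta_t\|_{V_t}\le2\}.$$
The next theorem holds however the arms are chosen.

**Theorem 2.1.** *Under Assumption 1, let $H:=\sum_{t\in\mathcal T}\eta_t^2$. With probability at least $1-\delta$, we have $\theta^*\in\mathcal C_t$ for all $t\le n$, and for all $\tau\ge0$,*
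$$\sum_{t\in\mathcal T}\big(\|x_t\|_{V_{t-1}^{-1}}\wedge\tau\big)\lesssim\sqrt{d\,(d+\iota(H))\,LH}+dR\,\iota(H)L+d\tau L\ln(1+\tau/R).$$

**Proposed bandit algorithm.** LEVIE plays the most uncertain arm among those that could be optimal. It skips the update when only one such arm remains.

> **Algorithm 2** (LEVIE)
>
> For $t=1,\dots,n$:
>
> 1. Let $U_t^\pm(x)=\langle x,\hat\theta_{t-1}\rangle\pm2\|x\|_{V_{t-1}^{-1}}$ and $\mathcal A_t=\{x\in\mathcal X_t:U_t^+(x)\ge\max_{x'\in\mathcal X_t}U_t^-(x')\}$.
> 2. Pull $x_t\in\arg\max_{x\in\mathcal A_t}\|x\|_{V_{t-1}^{-1}}$ and receive $y_t$.
> 3. If $|\mathcal A_t|>1$, pass $(x_t,y_t)$ to Algorithm 1.

With rank-one updates of $V^{-1}$, a round takes $O(d^2|\mathcal X_t|)$ time and the state takes $O(d^2)$ space.

Define the gap $\Delta_t:=\inf_{x\in\mathcal X_t\setminus\{x_{t,*}\}}\langle x_{t,*}-x,\theta^*\rangle$, with $\inf\emptyset=\infty$. For $\rho\ge0$, let
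$$\Lambda_n(\rho):=\sum_{t=1}^n\big(\sigma_t^2-\rho\,(\Delta_t\wedge R)\big)_+ ,$$
so that $\Lambda_n(0)=\Lambda_n$. The following is our main upper bound.

**Theorem 2.2.** *Under Assumption 1, let $\iota=\iota(\Lambda_n)$ and $D=d(d+\iota)L$. With probability at least $1-2\delta$, LEVIE satisfies*
$$\mathrm{Reg}_n\lesssim\inf_{\rho\ge0}\Big\{\sqrt{D\,\Lambda_n(\rho)}+\rho D\Big\}+dR\,\iota L+dBL\ln(1+B/R).$$

The last term is absorbed by the previous one when $B\le R$, so $\rho=0$ gives (2). In general the last term is $\tilde O(dB)$, as in the theorem of Jun and Kim (2024), although its logarithmic factors can exceed theirs when $B\gg R$.

If $\sigma_t\le\sigma$ and $\Delta_t\ge\Delta$ for some $\Delta\in(0,R]$, then $\rho=\sigma^2/\Delta$ makes $\Lambda_n(\rho)$ vanish. The infimum is then at most $d(d+\iota)L\sigma^2/\Delta$, and the algorithm needs neither $\sigma$ nor $\Delta$. By comparison, (1) grows at least like $d\sigma\sqrt n$ when $\sigma_t=\sigma$.

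**Optimistic version.** One may instead pull a maximizer of $U_t^+$ and update whenever $x_t\ne0$. When $\theta^*\in\mathcal C_{t-1}$, the regret in round $t$ is then at most $4\|x_t\|_{V_{t-1}^{-1}}\wedge2B$. The proof of Theorem 2.2 goes through for $\rho=0$.

**Anytime version.** Let $N=\lceil e+S/R\rceil$. For $i=0,1,\dots$, run a fresh copy of LEVIE for $N^{2^i}$ rounds with failure parameter $\delta/((i+1)(i+2))$. Copy $i$ has $L_i\asymp2^i\ln N$, and every copy started by time $n$ has $L_i\le4L$. The bounds therefore sum geometrically. Theorem 2.2 then holds for all $n$ simultaneously, with $\iota=\ln(2L/\delta)$.

## 3. Full Adaptation for Sub-Gaussian Noise

**Assumption 2.** Given $\mathcal F_{t-1}$, the noise $\eta_t$ is $\sigma_*^2$-sub-Gaussian. The learner knows $\sigma_0>0$ with $\sigma_0\ge\sigma_*$.

We reduce this setup to the previous one by coupling the noise with a bounded martingale difference sequence.

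**Theorem 3.1.** *Under Assumption 2, run LEVIE with $R=2\sigma_0\sqrt{\ln(4n/\delta)}$ and let $\iota=\iota(n\sigma_*^2)$. With probability at least $1-3\delta$,*
$$\mathrm{Reg}_n\lesssim\sigma_*\sqrt{d(d+\iota)nL}+\sigma_0\,d\,\iota L\sqrt{\ln(n/\delta)}+dBL\ln(1+B/\sigma_0).$$

In contrast with the bound for LOSAN, $\sigma_0$ multiplies no power of $n$. The same coupling would give this qualitative conclusion for LOFAV, at the cost of the factors in (1). Theorem 3.1 adds the exact order. For $S=\sigma_0$, $\sigma_*=0$ and $\delta\ge1/n$, it gives $\sigma_0d\ln(1/\delta)\ln^{3/2}n$, which Theorem 4.2 below matches.

## 4. Lower Bounds

In this section $S=R=1$. An environment specifies $\theta^*$ and rules for generating arm sets and noise. Let $\mathrm{Reg}_n^*(\Lambda,\delta)$ be the infimum of all $v$ for which some algorithm has $\mathbb P(\mathrm{Reg}_n>v)\le\delta$ in every environment satisfying Assumption 1 and $\Lambda_n\le\Lambda$ almost surely. The algorithm may be randomized and may know $\Lambda$. We assume
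$$d\ge2,\qquad \delta\le2^{-21},\qquad n\ge n_0\vee\big(d\ln(1/\delta)\big)^{16},\tag{3}$$
where $n_0$ is an absolute constant. We have not optimized these numbers.

**Theorem 4.1.** *Assume (3) and $\ln(1/\delta)\le\Lambda\le n/(d\ln n)$. Then*
$$\mathrm{Reg}^*_n(\Lambda,\delta)\asymp\sqrt{d(d+\iota)\Lambda\ln n}+d\,\iota\ln n,\qquad\text{where }\ \iota=\ln\frac{\Lambda\wedge\ln n}{\delta}.$$
*LEVIE attains this rate without knowing $\Lambda$.*

Adapting to the total variance thus costs only a constant factor. For fixed $d$ and $\delta$, and $\Lambda=n^\alpha$ with $\alpha\in(0,1)$, the minimax rate is
$$\sqrt{\Lambda\,\ln n\,\ln\ln n}.$$
At $\Lambda=n$, by contrast, the expected regret bound $O(d\sqrt{n\ln n})$ of Zhang (2022) and Markov's inequality give a rate with no iterated logarithm. So the variance-dependent rate is not obtained by substituting $\Lambda$ for $n$ in the classical one, and some upper restriction on $\Lambda$ is needed in Theorem 4.1. When $\iota\lesssim d$, our proof covers all $\Lambda\in[\ln(1/\delta),n]$.

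The next result shows that the term involving $R$ or $\sigma_0$ must be paid even when there is no noise.

**Theorem 4.2.** *Assume (3). There is an absolute constant $c>0$ such that the following holds.*

*(a) If an algorithm has $\mathbb P(\mathrm{Reg}_n\ge n^{2/3})\le\delta$ in every environment with $|\eta_t|\le1$, then in some noiseless environment it has $\mathrm{Reg}_n\ge c\,d\ln(1/\delta)\ln n$ with probability at least $1/4$.*

*(b) If it has that guarantee in every environment with $1$-sub-Gaussian noise, then the same conclusion holds with $c\,d\ln(1/\delta)\ln^{3/2}n$.*

## 5. Related Work

**Unknown variances.** Zhang et al. (2021) gave the first variance-adaptive bound for linear bandits. Kim et al. (2022) improved it to $\tilde O(d^{1.5}\sqrt{\Lambda_n\ln(1/\delta)}+d^2\ln(1/\delta))$ for $R=1$. Zhao et al. (2023) and Jun and Kim (2024) reached the optimal power of $d$, and these two works are the closest to ours. Zhao et al. (2026) go below the total-variance rate in a different problem, pure exploration with a fixed arm set. Ramdas and Martinez-Taboada (2026) construct asymptotically efficient confidence sets from a loose sub-Gaussian parameter.

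**Known noise level.** OFUL has regret $O(d\sqrt n\ln n)$ (Abbasi-Yadkori et al., 2011), and Zhang (2022) obtains $O(d\sqrt{n\ln n})$ in expectation. Jin (2026) studies the dependence on the number of arms when arm sets are adaptive. Oh and Lee (2026) obtain worst-case and gap-dependent bounds with one algorithm. Their gap-dependent bound is of order $\sigma_0^2d\ln n\,(d\ln n+\ln(1/\delta))/\Delta$ and allows ties for the best arm. Ours requires a unique best arm, but it uses the true variance and has one fewer factor of $\ln n$ on $d^2$.

**Lower bounds.** Li et al. (2019) proved $\Omega(d\sqrt{n\ln n})$ by making the learner discover $\theta^*$ one digit at a time. We use the same device, and our $d\sqrt{\Lambda\ln n}$ bound is a bounded-noise version of theirs. Jia et al. (2024) exploit action-dependent noise in lower bounds for general function classes. He and Gu (2025) prove $\Omega(d\sqrt\Lambda/\ln n)$ for prescribed variance sequences, whereas we choose the variances. Hiding a good arm behind rare large rewards is a known technique, used for example by Hadiji and Stoltz (2023). To our knowledge, the two lower bounds involving $\iota$ in Theorem 4.1 are new.

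**Origins of our techniques.** Weights proportional to $1/\|x\|_{V^{-1}}$ were used by He et al. (2022) to handle corruption. Our one-step identity is that of the online Newton step (Hazan et al., 2007), and using such an identity to build confidence sets follows Dekel et al. (2012) and Jun and Kim (2024). The correction $b$ resembles the second-order corrections of Cesa-Bianchi et al. (2007). Residual-driven forgetting is an old idea in adaptive control (Fortescue et al., 1981). Volume arguments come from the ellipsoid method, which Cohen et al. (2020) apply to contextual pricing. Playing an uncertain arm among the surviving ones goes back to Auer (2002).

## 6. Conclusion

One ellipsoid, expanded in two ways according to the observed residuals, attains the minimax variance-dependent regret up to an absolute constant. Several questions remain. First, the exact rate is open when $\iota\gg d$ and $\Lambda/R^2$ lies between $n/(d\ln n)$ and $n$. Second, the logarithmic factors on $dB$ may be improvable when $B\gg R$. Finally, our constants are conservative, restarts discard data, and we have run no experiments. It would be useful to combine the present guarantees with the numerical performance of LOFAV.

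# Appendix

## A. Details for Bounded Noise

An *epoch* is a maximal run of updates that use the same $j$. A *stage* is a maximal run of updates with no restart before the last of them. Each stage is a union of epochs. A subscript $t$ denotes the value used in lines 1–2 of Algorithm 1 in round $t\in\mathcal T$. Both $r_t$ and $\kappa_t$ are nondecreasing, and
$$\kappa_t\ge1,\qquad r_t\ge32R\kappa_t .$$

### A.1 Analysis of One Update

Consider one update and drop the subscript. By definition,
$$wu\le\frac1r,\qquad wu^2=\ell\le\frac1{32},\qquad bu^2\le\frac{4\kappa R^2}{r^2}\le\frac1{256}.\tag{4}$$
Since $xx^\top\preceq u^2V$, it follows that $V'\succeq\frac{255}{256}V\succ0$. Define
$$\mu=\langle x,\theta^*-\hat\theta\rangle,\qquad Q=\|\theta^*-\hat\theta\|_V^2,\qquad Q'=\|\theta^*-\hat\theta'\|_{V'}^2,$$
and note that $\varepsilon=\mu+\eta$.

**Lemma A.1.** *Every update satisfies*

*(a) $Q'=Q-(w+b)\mu^2-2w\mu\eta+g$;*

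*(b) $g\le3\eta^2/r^2+w\mu^2/15$.*

*If $Q\le4$, then also*

*(c) $\kappa w|\mu|R\le1/16$, $\ g\le1$, and $|b-4\kappa w^2\eta^2|\le w/2$;*

*(d) $\ln\det V'-\ln\det V\ge\ell/3-5\kappa\eta^2/r^2$.*

*Proof.* (a) We have $V'(\hat\theta'-\hat\theta)=w\varepsilon x$. Expanding the square gives
$$Q'=\|\theta^*-\hat\theta\|_{V'}^2-2w\varepsilon\mu+g=Q+(w-b)\mu^2-2w\mu(\mu+\eta)+g.$$

(b) By (4) and $V'\succeq\frac{255}{256}V$,
$$g=w^2\varepsilon^2\|x\|_{(V')^{-1}}^2\le\tfrac{512}{255}(wu)^2(\eta^2+\mu^2)\le\tfrac{512}{255}\Big(\frac{\eta^2}{r^2}+\frac{w\mu^2}{32}\Big).$$

(c) Cauchy–Schwarz gives $|\mu|\le2u$. Hence $w|\mu|\le2/r\le1/(16\kappa R)$ and $w\mu^2\le4\ell\le1/8$. Together with (b), the latter gives $g\le1$.

Let $\bar\varepsilon$ be the projection of $\varepsilon$ onto $[-R,R]$. Since $\eta$ lies in this interval, $|\bar\varepsilon-\eta|\le|\mu|$. Therefore
$$|b-4\kappa w^2\eta^2|=4\kappa w^2|\bar\varepsilon^2-\eta^2|\le8\kappa w^2R|\mu|\le w/2 .$$

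(d) Put $\alpha=\ell/2\le1/64$ and $\beta=4\kappa\eta^2/r^2\le1/256$. By (c) and (4), $bu^2\le\alpha+\beta$. Thus
$$\ln\frac{\det V'}{\det V}=\ln(1+\ell-bu^2)\ge\ln(1+\alpha-\beta)\ge\alpha-\beta-\alpha^2-\beta^2,$$
where we used $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. The claim follows. ∎

### A.2 Proof of the Confidence Set (Theorem 2.1, Coverage)

Let $Q_t=\|\theta^*-\hat\theta_t\|_{V_t}^2$. Set $X_t=-2\kappa_tw_t\mu_t\eta_t$ if $t\in\mathcal T$ and $Q_{t-1}\le4$, and set $X_t=0$ otherwise. The coefficient of $\eta_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E[X_t\mid\mathcal F_{t-1}]=0$. By Lemma A.1(c), $|X_t|\le1/8$.

Whether round $t$ belongs to epoch $j$ is also $\mathcal F_{t-1}$-measurable. So the running product of $1+X_s$ over epoch $j$ is a nonnegative martingale starting at $1$. By Lemma D.1, it reaches $e^{\kappa(j)}$ with probability at most $\delta/(j(j+1))$. A union bound and $\ln(1+z)\ge z-z^2$ give an event $\mathcal E$ of probability at least $1-\delta$ on which
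$$\sum_{s\le t,\ s\in\text{epoch }j}(X_s-X_s^2)\le\kappa(j)\qquad\text{for all }j,t.\tag{5}$$

On $\mathcal E$, we show by induction that $Q_t\le4$ for all $t$ and that every epoch starts with $Q\le1$. Initially $Q_0=\|\theta^*\|^2/S^2\le1$. Rounds outside $\mathcal T$ change nothing.

Let $t\in\mathcal T$, and suppose that both claims hold before round $t$. For every update $s\le t$, Lemma A.1(c) gives $b_s\mu_s^2\ge X_s^2/\kappa_s-w_s\mu_s^2/2$. Substituting into Lemma A.1(a),
$$Q_s'+\tfrac12w_s\mu_s^2\le Q_{s-1}+\frac{X_s-X_s^2}{\kappa_s}+g_s .$$
Sum over the updates $s\le t$ of the current epoch. The $Q$ terms telescope. We have $\sum_sg_s\le2$, because $G<1$ before round $t$ and $g_t\le1$. By (5),
$$Q_t'+\tfrac12\sum_sw_s\mu_s^2\le1+1+2=4.\tag{6}$$
If the epoch continues, then $Q_t=Q_t'\le4$. If it ends with an inflation alone, then $Q_t=Q_t'/4\le1$. If it ends with a restart, then $Q_t=Q_0\le1$. This completes the induction. ∎

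### A.3 Analysis of the Total Width (Theorem 2.1, Second Claim)

We work on $\mathcal E$ and assume $\mathcal T\neq\emptyset$.

**Step 1: each inflation requires noise.** Consider an epoch that ends with an inflation. Lemma A.1(b) and (6) give
$$1\le\sum g_t\le3\sum\frac{\eta_t^2}{r_t^2}+\frac8{15},$$
with sums over the epoch. Hence
$$\sum_{t\in\text{epoch}}\frac{\eta_t^2}{r_t^2}\ge\frac17.\tag{7}$$

**Step 2: each restart requires noise.** By Lemma D.2 and (4), line 2 increases $\operatorname{tr}V^{1/2}$ by at most $1/(64R)$. An inflation decreases this trace, and a restart resets it to $d/S$. So by the AM–GM inequality, at all times
$$\ln\det(S^2V)\le2d\ln\Big(1+\frac{Sn}{64dR}\Big)\le2dL .$$
Consider a stage that contains $I$ inflations and ends with a restart. It begins with $\ln\det(S^2V)=0$. With sums over the stage, Lemma A.1(d) gives
$$\frac13\sum\ell_t-5\sum\frac{\kappa_t\eta_t^2}{r_t^2}-Id\ln4\le2dL .$$
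By (7), $I\le7\sum\eta_t^2/r_t^2$. Since $7(1+3\ln4)<37$, the value of $W$ that triggers the restart satisfies
$$7dL\le W=\sum\ell_t+Id\le6dL+37\sum\frac{(d+\kappa_t)\eta_t^2}{r_t^2}.$$
Every stage that ends with a restart therefore has
$$dL\le37\sum_{t\in\text{stage}}\frac{(d+\kappa_t)\eta_t^2}{r_t^2}.\tag{8}$$

**Step 3: the number of epochs.** In stage $k$ we have $r_t\ge2^{k+4}R$. Also $(d+\kappa_t)/r_t\le2d\kappa_t/r_t\le d/(16R)$. If stage $k$ ends with a restart, (8) thus implies $2^k\le H/R^2\le n$. So there are at most $(H/R^2)\wedge2L$ restarts.

A stage contains at most $7L+1\le8L$ inflations, because each adds $d$ to $W$. By (7), there are also at most $H/R^2$ inflations in total. The number of epochs is therefore at most $(1+2H/R^2)\wedge27L^2$, and
$$\bar\kappa:=\max_{t\in\mathcal T}\kappa_t\lesssim\iota(H).$$

**Step 4: summation.** Let $K$ be the number of nonempty stages. Let $r_k^-$ and $r_k^+$ be the first and last values of $r_t$ in stage $k$. Lines 4 and 5 give
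$$r_k^+\le r_k^-\vee32R\bar\kappa,\qquad 2r_k^+\le r_{k+1}^-\le2r_k^+\vee32R\bar\kappa\quad(k<K).$$
If $K=1$, then $r_K^+\le32R\bar\kappa$. Otherwise, (8) for stage $K-1$ gives $(r_{K-1}^-)^2\le37(d+\bar\kappa)H/(dL)$. In both cases,
$$\sum_{k\le K}r_k^+\le2r_K^+\lesssim R\bar\kappa+\sqrt{\frac{(d+\bar\kappa)H}{dL}} .$$

By the definition of $\ell_t$, every update in stage $k$ satisfies
$$u_t\wedge\tau\le\ell_t\,(r_t\vee32\tau)\le\ell_t\big(r_k^++32\tau\,\mathbf 1\{2^{k-1}R<\tau\}\big).$$
The indicator is nonzero for $O(\ln(1+\tau/R))$ values of $k$. Each stage has $\sum\ell_t\le7dL+\frac1{32}\le8dL$. Summing over the stages and using Step 3 proves the bound. ∎

### A.4 Regret Analysis (Proof of Theorem 2.2)

LEVIE uses $\mathcal T=\{t:|\mathcal A_t|>1\}$. This choice is predictable, and $x_t\ne0$ on $\mathcal T$. Let $\Psi(\tau)=\sum_{t\in\mathcal T}(u_t\wedge\tau)$.

On $\mathcal E$, we have $U_t^-(x)\le\langle x,\theta^*\rangle\le U_t^+(x)$ for all $x$. Hence $x_{t,*}\in\mathcal A_t$, and rounds outside $\mathcal T$ have zero regret. For $t\in\mathcal T$ and any $x\in\mathcal A_t$, the choice of $x_t$ gives
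$$\langle x_{t,*},\theta^*\rangle\le U_t^-(x_{t,*})+4u_t\le U_t^+(x)+4u_t\le\langle x,\theta^*\rangle+8u_t .$$
Apply this first to $x_t$ and then to an arm in $\mathcal A_t\setminus\{x_{t,*}\}$. We obtain
$$\mathrm{Reg}_n\le8\Psi(B),\qquad\sum_{t\in\mathcal T}(\Delta_t\wedge R)\le8\Psi(R).\tag{9}$$

Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\sum_{s\le t,\,s\in\mathcal T}(\eta_s^2-2\sigma_s^2)/R^2\big)$ is a supermartingale. So with probability at least $1-\delta$,
$$H\le2\sum_{t\in\mathcal T}\sigma_t^2+R^2\ln(1/\delta).\tag{10}$$

Assume $\mathcal E$ and (10). Then $1+H/R^2\le\frac2\delta(1+\Lambda_n/R^2)$, so $\iota(H)\le2\iota$. Put $Y=\sqrt{DH}$ and $F=dR\iota L$. Theorem 2.1 gives
$$\Psi(R)\lesssim Y+F,\qquad\Psi(B)\lesssim Y+F+dBL\ln(1+B/R).$$
For every $\rho\ge0$, (9) and (10) imply
$$H\le2\Lambda_n(\rho)+16\rho\,\Psi(R)+R^2\iota .$$
Multiply by $D$ and use $DR^2\iota\le2F^2$ to get
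$$Y^2\lesssim D\Lambda_n(\rho)+\rho D(Y+F)+F^2.$$
Solving this inequality gives $Y\lesssim\sqrt{D\Lambda_n(\rho)}+\rho D+F$. The theorem now follows from (9). ∎

## B. Details for Sub-Gaussian Noise

**Proof of Theorem 3.1.** By the choice of $R$,
$$\mathbb P(|\eta_t|>R\mid\mathcal F_{t-1})\le2\big(\delta/(4n)\big)^2 .$$
Let $m_t=\mathbb E[\eta_t\mathbf 1\{|\eta_t|\le R\}\mid\mathcal F_{t-1}]$. Since $\eta_t$ is centered and $\sigma_t\le\sigma_*$, Cauchy–Schwarz gives $|m_t|\le\sigma_0\delta/(2n)$. Put $q_t=|m_t|/(R+|m_t|)\le\delta/(2n)$.

Using fresh randomness, which we add to the filtration, define
$$\tilde\eta_t=\begin{cases}\eta_t\mathbf 1\{|\eta_t|\le R\}&\text{with probability }1-q_t,\\-R\operatorname{sign}(m_t)&\text{with probability }q_t.\end{cases}$$
Then $|\tilde\eta_t|\le R$. Given $\mathcal F_{t-1}$, this variable has mean zero and variance at most $\sigma_*^2+R^2/n$, and it differs from $\eta_t$ with probability at most $\delta/n$.

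Consider a second run of LEVIE. It has the same arm sets as the original run and noise $\tilde\eta_t$, up to and including the first round with $\tilde\eta_t\ne\eta_t$. After that round it has arm set $\{0\}$ and no noise. This run satisfies Assumption 1 with total variance at most $n\sigma_*^2+R^2$. It coincides with the original run with probability at least $1-\delta$.

Apply Theorem 2.2 to the second run with $\rho=0$. The extra $R^2$ at most doubles $\iota$ and adds $R\sqrt{d(d+\iota)L}\lesssim dR\iota L$ to the bound. Substituting the value of $R$ finishes the proof. ∎

## C. Details for the Lower Bounds

Throughout, $n_0$ is large enough for the stated numerical inequalities. Let
$$\xi=\ln(1/\delta),\qquad m=d-1,\qquad P=\lfloor\tfrac1{32}\log_2n\rfloor,\qquad K=mP .$$
Then $d$, $\xi$ and $4^P$ are each at most $n^{1/16}$. Also $K\asymp d\ln n$ and $K\le d\ln n$. Rounds left over by a construction have arm set $\{0\}$ and no noise.

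### C.1 Encoding Digits in the Parameter

Given digits $z_1,\dots,z_P\in\{-1,0,1\}^m$, define
$$\vartheta_p=\frac1{\sqrt m}\sum_{q\le p}4^{-q}z_q,\qquad\theta^*=(\vartheta_P,\tfrac12),\qquad\zeta_p=\sum_{q\ge p}4^{p-q}z_q .$$
Then $\|\vartheta_p\|\le1/3$, $\|\theta^*\|\le1$ and $|\zeta_{p,i}-z_{p,i}|\le1/3$. For $a\in\mathbb R^m$, let
$$\phi_p(a)=4^p\sqrt m\,\big(a,\,-2\langle a,\vartheta_{p-1}\rangle\big).$$
This vector depends on the digits only through $z_1,\dots,z_{p-1}$, and
$$\langle\phi_p(a),\theta^*\rangle=\langle a,\zeta_p\rangle .$$
Moreover $\|\phi_p(a)\|\le2n^{3/32}\|a\|$, so $\phi_p(a)$ lies in the unit ball whenever $\|a\|\le3n^{-1/8}$.

### C.2 The Term $d\sqrt{\Lambda\ln n}$

**Lemma C.1.** *Under (3), $\mathrm{Reg}_n^*(\Lambda,\delta)\gtrsim d\sqrt{\Lambda\ln n}$ for every $\Lambda\in(0,n]$.*

*Proof.* Let $N=\lfloor n/P\rfloor$, $\sigma^2=\Lambda/(4n)$ and $\Delta=m\sigma/(4\sqrt N)\le\sigma n^{-1/4}$. Draw the digits independently and uniformly from $\{\pm1\}$.

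There are $P$ phases of $N$ rounds. Phase $p$ offers the arms $\phi_p(\Delta\alpha/m)$ for $\alpha\in\{\pm1\}^m$. Rewards take values in $\{\pm\sigma\}$, which is possible because all means are at most $4\Delta/3\le\sigma/2$ in absolute value. Thus $|\eta_t|\le1$ and $\Lambda_n\le\Lambda$. In phase $p$, each coordinate with $\alpha_i\ne z_{p,i}$ costs at least $4\Delta/(3m)$ in regret.

Flipping $z_{p,i}$ does not change the arm sets of the phases $q\le p$. It changes each mean in phase $q$ by $2\Delta4^{q-p}/m$. By the chain rule and Lemma D.3, the KL divergence between the two laws of the history through phase $p$ is at most
$$N\cdot\frac4{3\sigma^2}\cdot\frac{4\Delta^2}{m^2}\cdot\frac{16}{15}\le\frac38 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. So in each round, each coordinate is wrong with probability at least $1/4$.

The fraction of wrong (round, coordinate) pairs lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8>\delta$, and the same holds for some fixed choice of digits. On that event, $\mathrm{Reg}_n\ge\Delta NP/6\gtrsim d\sqrt{\Lambda\ln n}$. ∎

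### C.3 A Sequence of Tests

Fix $\Delta\in(0,n^{-1/8}]$ and let $N=\lfloor n/K\rfloor$. Fix a positive integer $M$ with $KM\le N$. For $\mu\in[0,4\Delta]$, let $\nu_\mu$ be a distribution with mean $\mu$, and suppose that for some $h>0$,
$$\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le h\,(\mu'-\mu)\qquad\text{whenever }\mu\le\mu'.\tag{11}$$

Each $z\in\{0,1\}^{P\times m}$ defines an environment, and we write $|z|$ for its number of ones. There are $K$ blocks of $N$ rounds, indexed by $j=(p,i)$ in lexicographic order. With $\mathbf e_i$ denoting the standard basis vectors, block $(p,i)$ offers two arms.

- The *safe* arm $4\Delta\mathbf e_d$ has deterministic reward $2\Delta$.
- The *risky* arm $\phi_p(3\Delta\mathbf e_i)$ has reward distribution $\nu_{3\Delta\zeta_{p,i}}$. After $M$ pulls, it is withdrawn for the rest of the block.

Call a block *abandoned* if its risky arm is pulled fewer than $M$ times. The risky mean lies in $[0,\Delta]$ when $z_j=0$ and in $[3\Delta,4\Delta]$ when $z_j=1$. Hence a block with $z_j=0$ that is not abandoned costs at least $M\Delta$. An abandoned block with $z_j=1$ costs at least $(N-M)\Delta\ge N\Delta/2$.

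**Lemma C.2.** *Let $J$ be an integer with $1\le J\le K/2$, and suppose that $64hM\Delta\le\ln(J/\delta)$. For every algorithm, at least one of the following holds.*

*(i) For some $z$ with $|z|<J$, $\ \mathbb P_z(\mathrm{Reg}_n\ge KM\Delta/4)\ge1/4$.*

*(ii) For some $z$ with $|z|\le J$, $\ \mathbb P_z(\mathrm{Reg}_n\ge N\Delta/2)>\delta$.*

*Proof.* Suppose that both fail. Draw the entries of $z$ independently from the Bernoulli distribution with mean $\pi=J/(4K)$. Let $z_{-j}$ denote the entries other than $z_j$. Let $A_j$ be the event that

- $|z_{-j}|<J$,
- block $j$ is abandoned, and
- no earlier block $j'$ with $z_{j'}=1$ is abandoned.

This event is determined by $z_{-j}$ and the history through block $j$. For $v\in\{0,1\}$, put
$$a_v=\frac1K\sum_j\mathbb P(A_j\mid z_j=v).$$

*Lower bound on $a_0$.* By Markov's inequality, $\mathbb P(|z|<J)\ge3/4$. Since (i) fails, the event $\{|z|<J,\ \mathrm{Reg}_n<KM\Delta/4\}$ has probability at least $1/2$. On this event, no block with $z_j=1$ is abandoned, because $N\ge KM$. More than $K/2$ blocks have $z_j=0$, and fewer than $K/4$ of them are not abandoned. So $A_j\cap\{z_j=0\}$ occurs for at least $K/4$ indices $j$. Taking expectations gives $a_0\ge1/8$.

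*Upper bound on $a_1$.* The events $A_j\cap\{z_j=1\}$ are disjoint. Each implies $|z|\le J$ and $\mathrm{Reg}_n\ge N\Delta/2$. Since (ii) fails, $\pi Ka_1\le\delta$, that is, $a_1\le4\delta/J$.

*Change of measure.* Fix $j=(p,i)$ and $z_{-j}$. Changing $z_j$ from $0$ to $1$ does not change the rule that generates arm sets through block $j$. Over that period, its only effect is to raise the risky mean in each block $(q,i)$ with $q\le p$ by $3\Delta4^{q-p}$. Each risky arm is pulled at most $M$ times in its block. By the chain rule and (11), the KL divergence of the history under $z_j=0$ relative to $z_j=1$ is at most
$$3hM\Delta\sum_{q\le p}4^{q-p}\le4hM\Delta\le\tfrac1{16}\ln(J/\delta).$$
The law of $z_{-j}$ does not depend on $z_j$. Data processing and joint convexity therefore give $\mathrm{kl}(a_0,a_1)\le\frac1{16}\ln(J/\delta)$, where $\mathrm{kl}$ is the Bernoulli KL divergence. On the other hand,
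$$\mathrm{kl}(a_0,a_1)\ge a_0\ln\frac1{a_1}-\ln2\ge\frac18\ln\frac J\delta-\frac54\ln2 .$$
Together these give $J/\delta\le2^{20}$, contradicting (3). ∎

### C.4 Proof of Theorem 4.1

The upper bound is Theorem 2.2 with $\rho=0$ and $\delta/2$ in place of $\delta$, since $B\le1$ and $L\asymp\ln n$. In view of Lemma C.1, it remains to prove the lower bounds $\sqrt{d\iota\Lambda\ln n}$ and $d\iota\ln n$. Set
$$J=\lfloor K/2\rfloor\wedge\big\lfloor\sqrt{\Lambda/\xi}\big\rfloor\ge1,\qquad M=\lfloor n/K^2\rfloor,\qquad\gamma=\frac{\ln(J/\delta)}{384M}.$$
Then $KM\le N$, $M\ge n^{3/4}$ and $\gamma\le n^{-1/2}$. Since $\lfloor K/2\rfloor\ge\sqrt{\ln n}$ and $4\xi\delta\le1$, we also have $\ln(J/\delta)\ge\iota/2$.

Either alternative in Lemma C.2 provides some $z$ with $|z|\le J$ and $\mathbb P_z(\mathrm{Reg}_n\ge KM\Delta/4)>\delta$. We apply the lemma to two families of reward distributions.

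**Case 1: rewards in $\{\pm\sigma\}$.** Let $\sigma^2=\Lambda K/(4n)\le1/4$ and $\Delta=\sigma\sqrt\gamma$. Then $4\Delta\le\sigma/2$, $|\eta_t|\le1$ and $\Lambda_n\le KM\sigma^2\le\Lambda$. By Lemma D.3, (11) holds with $h=6\Delta/\sigma^2$, and $64hM\Delta=\ln(J/\delta)$. Since $KM\sigma^2\asymp\Lambda$,
$$\mathrm{Reg}_n^*(\Lambda,\delta)\ge\frac{KM\Delta}4\asymp\sqrt{K\cdot KM\sigma^2\cdot\ln(J/\delta)}\gtrsim\sqrt{d\,\iota\,\Lambda\ln n}.$$

**Case 2: rewards in $\{0,1\}$.** Let $\Delta=\gamma$. By Lemma D.3, (11) holds with $h=2$, and $64hM\Delta\le\ln(J/\delta)$. The variance of a risky reward is at most its mean. So for $|z|\le J$,
$$\Lambda_n\le3M\Delta\sum_{p,i}\zeta_{p,i}\le4M\Delta J=\frac{J\ln(J/\delta)}{96}\le J^2\xi\le\Lambda .$$
Hence $\mathrm{Reg}_n^*(\Lambda,\delta)\ge KM\Delta/4\gtrsim d\,\iota\ln n$. ∎

### C.5 Proof of Theorem 4.2

Take $J=1$, $M=\lceil n^{1/4}\rceil$ and $\gamma=\xi/(384M)\le n^{-3/16}/384$. Let $\nu_\mu$ be supported on $\{0,s\}$, where $s=1$ for part (a) and $s=\frac12\sqrt{\ln n}$ for part (b). Put $\Delta=s\gamma$.

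Then $\Delta\le n^{-1/8}$ and $KM\le N$. By Lemma D.3, (11) holds with $h=2/s$, and $64hM\Delta\le\xi$. So Lemma C.2 applies.

In part (a), the noise is bounded by $1$. In part (b), a risky reward equals $s$ with probability $q\le4\gamma$. If $q>0$, then $(1-q)/q\ge n^{1/8}$, and Lemma D.4 shows that the noise is sub-Gaussian with variance proxy at most $4s^2/\ln n=1$. If $q=0$, there is no noise.

In both parts,
$$\frac{N\Delta}2\gtrsim\frac{n^{3/4}}{d\ln n}\ge\frac{n^{11/16}}{\ln n},$$
so $N\Delta/2\ge n^{2/3}$ for $n\ge n_0$. The hypothesis on the algorithm rules out alternative (ii). Alternative (i) must therefore hold with $z=0$, which is a noiseless environment. In it, with probability at least $1/4$,
$$\mathrm{Reg}_n\ge KM\Delta/4\gtrsim s\,d\,\xi\ln n .\qquad∎$$

## D. Utility Lemmas

**Lemma D.1** (Ville, 1939). *If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(\exists t:Z_t\ge a)\le1/a$ for all $a>0$.*

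**Lemma D.2.** *Let $V\succ0$, $\|x\|\le1$, $w\ge0$ and $0\prec V'\preceq V+wxx^\top$. Then*
$$\operatorname{tr}\big((V')^{1/2}\big)\le\operatorname{tr}\big(V^{1/2}\big)+\tfrac w2\|x\|_{V^{-1}}.$$

*Proof.* On positive definite matrices, $A\mapsto\operatorname{tr}A^{1/2}$ is increasing and concave with gradient $\frac12A^{-1/2}$. The increase is therefore at most $\frac w2x^\top V^{-1/2}x\le\frac w2\|x\|\,\|x\|_{V^{-1}}$. ∎

**Lemma D.3.** *Let $\nu_\mu$ be the distribution with mean $\mu$ on a given two-point set.*

- *On $\{\pm\sigma\}$, if $|\mu|,|\mu'|\le\sigma/2$, then $\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le4(\mu-\mu')^2/(3\sigma^2)$.*
- *On $\{0,s\}$, if $0\le\mu\le\mu'\le s/2$, then $\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le2(\mu'-\mu)/s$.*

*Proof.* We may assume $\mu\ne\mu'$. The KL divergence is at most the $\chi^2$ divergence, which on two points equals $(\mu-\mu')^2/\operatorname{Var}(\nu_{\mu'})$. In the first case, the variance is $\sigma^2-\mu'^2\ge3\sigma^2/4$. In the second, it is $\mu'(s-\mu')\ge(\mu'-\mu)s/2$. ∎

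**Lemma D.4** (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof). *If $Z$ is Bernoulli with mean $q\in(0,1/2)$, then for all $\lambda\in\mathbb R$,*
$$\mathbb E\,e^{\lambda(Z-q)}\le\exp\Big(\frac{(1-2q)\lambda^2}{4\ln((1-q)/q)}\Big).$$
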